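# Optimal Exponents for the Number of Cells in Cylindrical Algebraic Decomposition with Equational Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Equational Constraints (ECs) are known to reduce the number of cells needed in a Cylindrical Algebraic Decomposition (CAD). The bounds of England, Bradford and Davenport assume that the ECs are primitive, that they occupy the first variables projected, and that the input is well-oriented. We remove all three assumptions and find the optimal exponents.

Let a formula in $n$ variables involve $m$ integer polynomials of total degree at most $d$. Suppose it has ECs of degree at most $d$ whose common complex zeros have dimension at most $k=n-\ell$, where $\ell\ge1$. We show that, for every variable ordering, it has a truth-invariant CAD with at most
$$(6\ell+12)^{2^{k+1}}\; d^{\ell}\big(d^{2\ell}+md^{\ell+1}\big)^{2^k-1}$$
cells. For $m>\ell$ and $d>k$ we give formulae for which every CAD in the given ordering is this large, up to a factor depending only on $n$. If we know only that the real solution set has dimension at most $k<n$, then for fixed $n$ the bound is $O\big((md)^{(n-k)(2^{k+1}-1)}\big)$, and this exponent is also optimal. All our bounds concern the number of cells, not running time.

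## 1. Introduction

### 1.1 Cylindrical algebraic decomposition

Collins [8] introduced CAD to eliminate quantifiers over the reals. His algorithm partitions $\mathbb R^n$ into cells on which given polynomials have constant sign. For $m$ polynomials of degree $d$ and fixed $n$, the standard analysis of McCallum's refinement gives $O((md)^{2^n-1})$ cells [15, Theorem 5]. Doubly exponential growth in $n$ cannot be avoided [4, 11].

Applications usually need less than sign-invariance. The input is a Quantifier Free Tarski Formula (QFF), that is, a Boolean combination of sign conditions on integer polynomials. It is enough that the CAD be *truth-invariant*, meaning that the solution set is a union of cells.

### 1.2 Equational constraints

An *equational constraint* of a QFF is a polynomial equation that the QFF implies. Following a proposal of Collins [9], McCallum [19, 20] justified smaller projection operators in the presence of ECs.

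England, Bradford and Davenport [15] added savings in the lifting phase and analysed the resulting complexity. With $\ell$ ECs and $k=n-\ell$, their Theorem 7 has an exponent of about $2^k$ on $m$ and the exponent $2^n-1$ on $d$. With Gröbner basis preprocessing, their Section 8.2 estimates the latter exponent at about $\ell^2 2^{k-1}$. They assume primitive ECs in the top $\ell$ variables and well-oriented input. They single out primitivity as the main restriction, since the classical doubly exponential examples can be written using non-primitive ECs.

Later work has addressed parts of this picture.

Davenport, Nair, Sankaran and Uncu [14] use Lazard's method to avoid failure when an EC is nullified, but the savings are smaller when that happens. Davenport, England, McCallum and Uncu [13] control the degrees of nested resultants using multivariate resultants, and point out that the discriminants still leave the overall degree growth uncontrolled. Davenport, England and McCallum [12] validate a further reduction of the second projection under additional hypotheses, and describe a major improvement of the upper bound as an elusive goal. Michel, Brown and Mathonet [21] strengthen the delineability theorems on which projection rests.

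Three questions remain.

- Does the double exponent fall to $k$ for arbitrary ECs and an arbitrary ordering?
- What are the true exponents of $m$ and $d$?
- Is the saving available when the formula displays no equations at all?

### 1.3 Contribution and plan

We answer these questions. Degrees are total degrees throughout, and $\ell=n-k$. Our main result, Theorem 9, says that if the solutions lie in a complex variety over $\mathbb Q$ of dimension at most $k$ and degree at most $\delta$, then in every ordering
$$(6\ell+12)^{2^{k+1}-1}\,\delta\,(\delta^2+md\delta)^{2^k-1}$$
cells suffice. For ECs of degree at most $d$ cutting out complex codimension at least $\ell$, we may take $\delta=d^\ell$ (Corollary 10). For a solution set of real dimension at most $k<n$, we may take $\delta=(3md)^\ell$ (Corollary 12). When $m>\ell\ge1$ and $d>k$, both corollaries are optimal up to a factor depending only on $n$ (Theorem 14).

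We project varieties rather than polynomials, and sort them by dimension. Degrees are then squared only when the dimension drops, which happens $k$ times.

Several ingredients have precedents. Decomposing complex space first is due to Chen, Moreno Maza, Xia and Yang [7], and was combined with ECs in [3]. Removing a subvariety to make a projection into a covering is the idea behind the discriminant varieties of Lazard and Rouillier [17] and the geometric CAD of R. Chen [6]. Trivial lifting over cells that violate an EC comes from [15]. Mayr and Ritscher [18] proved Gröbner basis bounds that are doubly exponential only in the dimension. What we add is the control of degrees through the whole projection phase, the cell count, and the matching examples.

Section 2 gives background and Section 3 the projection lemmas. Section 4 presents and verifies the algorithm, which Section 5 illustrates. Section 6 proves the main bound, Section 7 treats real dimension, and Section 8 proves the lower bounds. We close with caveats and a summary.

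## 2. Background Material

### 2.1 CAD terminology

Fix the ordering $x_1\prec\dots\prec x_n$, and let $\pi$ be the map that forgets the last coordinate.

A CAD is a sequence $\mathcal D_0,\dots,\mathcal D_n$ of partitions of $\mathbb R^0,\dots,\mathbb R^n$ into *cells*. To obtain $\mathcal D_j$, one chooses on each $c\in\mathcal D_{j-1}$ continuous semi-algebraic functions $\xi_1<\dots<\xi_e$, with $e\ge0$. Their graphs are *sections*, and the $e+1$ remaining bands of $c\times\mathbb R$ are *sectors*. Together these form the *stack* with *base* $c$. The number of cells of the CAD means $|\mathcal D_n|$.

### 2.2 Varieties and degrees

A *variety* is the zero set in $\mathbb C^j$ of polynomials with rational coefficients, and its *components* are its irreducible components over $\mathbb Q$. A bar denotes Zariski closure. The *degree* of a Zariski closed set is the sum of the degrees of its irreducible components over $\mathbb C$, of all dimensions. Degree is subadditive under unions.

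**Theorem 1** (Heintz [16]). *Let $X,Y\subseteq\mathbb C^j$ be Zariski closed.*

1. *$\deg(X\cap Y)\le\deg X\cdot\deg Y$.*
2. *$\deg\overline{\lambda(X)}\le\deg X$ for every linear map $\lambda$.*
3. *$X$ is the zero set of polynomials of degree at most $\deg X$.*

For a variety, the polynomials in part 3 may be taken rational, since its ideal is defined over $\mathbb Q$.

### 2.3 Delineability

**Definition 1.** A variety $X\subseteq\mathbb C^j$ is *delineable* over a connected set $c\subseteq\mathbb R^{j-1}$ if either $c\times\mathbb R\subseteq X$, or $X\cap(c\times\mathbb R)$ is the union of the graphs of continuous functions $\xi_1<\dots<\xi_e$ on $c$, with $e\ge0$.

The definition allows nullification, through its first alternative. We write $\operatorname{psc}_i$ for the $i$th principal subresultant coefficient with respect to $x_j$.

**Theorem 2** (Collins [8]). *Let $f\in\mathbb Q[x_1,\dots,x_j]$ have positive degree in $x_j$, and let $c\subseteq\mathbb R^{j-1}$ be connected. Suppose that the leading coefficient of $f$ has no zero on $c$, and that the least $i$ with $\operatorname{psc}_i(f,\partial f/\partial x_j)\neq0$ is the same at all points of $c$. Then $\{f=0\}$ is delineable over $c$.*

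## 3. Reductions in the Projection Stage

### 3.1 Cutting a variety

Let $a\ge1$ and let $Y$ be a variety of dimension at most $a$. For each $a$-dimensional component $Z$ of $Y$, let $h_Z$ be a rational polynomial that does not vanish identically on $Z$. Define $\operatorname{Cut}_a(Y,h)$ to be the union of:

- the components of $Y$ of dimension less than $a$;
- the pairwise intersections of distinct $a$-dimensional components;
- the sets $Z\cap\{h_Z=0\}$.

**Lemma 3.** *If $\deg Y\le D$ and every $\deg h_Z\le H$, then $\operatorname{Cut}_a(Y,h)$ has dimension less than $a$ and degree at most $D(D+H)$. Every connected subset of $Y\setminus\operatorname{Cut}_a(Y,h)$ lies in a single $a$-dimensional component $Z$, and $h_Z$ has no zero on it.*

*Proof.* The dimension bound is clear. By Theorem 1 the first two items contribute at most $D^2$ to the degree, and the third at most $DH$. Outside the cut, the $a$-dimensional components are disjoint closed sets covering what remains of $Y$. ∎

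### 3.2 Delineating over an arbitrary base

**Lemma 4.** *Let $X\subseteq\mathbb C^j$ be a variety of degree at most $E$, and let $Z\subseteq\mathbb C^{j-1}$ be a variety irreducible over $\mathbb Q$. There is a rational polynomial $h=h(X,Z)$ of degree at most $8E^2$, not identically zero on $Z$, such that $X$ is delineable over every connected set of real points of $Z\setminus\{h=0\}$.*

*Proof.* Let $f$ be the sum of the squares of equations for $X$ of degree at most $E$. Then $f$ has degree at most $2E$, and its real zeros are the real points of $X$. Regard $f$ as a polynomial in $x_j$, and delete its leading terms for as long as their coefficients vanish identically on $Z$. The result $\tilde f$ agrees with $f$ on $Z\times\mathbb C$.

If $\tilde f=0$, take $h=1$. If $\tilde f$ is non-zero and free of $x_j$, take $h=\tilde f$.

Otherwise $\tilde f$ has degree $e$ in $x_j$ with $1\le e\le 2E$. Let $i$ be least such that $\operatorname{psc}_i(\tilde f,\partial\tilde f/\partial x_j)$ is not identically zero on $Z$. Such an $i$ exists, because $\operatorname{psc}_{e-1}$ is a non-zero constant times the leading coefficient. Let $h$ be the product of this subresultant coefficient and the leading coefficient. Theorem 2 gives delineability. The subresultant coefficient is a determinant of order at most $2e-1$ with entries of degree at most $2E$, so $\deg h\le 2e\cdot2E\le8E^2$. ∎

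### 3.3 Delineating over a base of the same dimension

If $X$ and $Z$ both have degree $D$, Lemma 4 removes from $Z$ a set whose degree is of order $D^3$. That is too large for our purposes. When the dimensions agree, the next lemma achieves $D^2$.

**Lemma 5.** *Let $a\ge1$. Let $X\subseteq\mathbb C^j$ and $Y\subseteq\mathbb C^{j-1}$ be varieties of dimension at most $a$ and degree at most $D$, with $\pi(X)\subseteq Y$. There is a variety $B=B_a(X,Y)\subseteq Y$ of dimension less than $a$ and degree at most $3D^2$ with the following properties. The fibres of $X$ over $Y\setminus B$ are finite, and $X$ is delineable over every connected set of real points of $Y\setminus B$.*

*Proof.* Let $Z$ be the union of the $a$-dimensional components of $Y$, and $Y'$ the union of the others. Let $W$ be the union of the components of $X$ whose projections have dimension $a$, and $X'$ the union of the others. If $W$ is empty, take $B=\overline{\pi(X)}$.

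Otherwise $W\subseteq Z\times\mathbb C$. By Noether normalisation, choose a rational linear map $u:\mathbb C^{j-1}\to\mathbb C^a$ that is finite on $Z$. Put $Z_0=Z\times\{0\}$.

*Hypersurface models.* Let $T$ be $W$ or $Z_0$. The map $u\pi$ is dominant and generically finite on each component of $T$. Choose a rational linear form $v$ such that $t=x_j+v(x_1,\dots,x_{j-1})$ separates the points of the generic fibre of $u\pi|_T$. A general $v$ will do, because two such points either differ in $x_j$ alone or differ in an earlier coordinate.

The map $\theta=(u\pi,t)$ is finite on $Z\times\mathbb C$ and generically injective on $T$. It therefore maps $T$ finitely and birationally onto a hypersurface $\{F_T=0\}\subseteq\mathbb C^{a+1}$. Take $F_T$ squarefree, so that $\deg F_T\le\deg T$ by Theorem 1. Every irreducible factor of $F_T$ involves $t$, since $u\pi$ is dominant on each component. Hence
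$$J_T=\frac{\partial F_T}{\partial t}\circ\theta$$
vanishes identically on no component of $T$.

The hypersurface is smooth where $\partial F_T/\partial t\ne0$, and a finite birational map onto a smooth variety is an isomorphism. By the implicit function theorem, $u\pi:T\to\mathbb C^a$ is therefore a local homeomorphism at every point where $J_T\neq0$.

*The set $B$.* Let $A(u)$ be the leading coefficient of $F_W$ with respect to $t$. Put
$$B=Y'\cup\overline{\pi(Z_0\cap\{J_{Z_0}=0\})}\;\cup\;\overline{\pi(X')}\cup\overline{\pi(W\cap\{J_W=0\})}\;\cup\;\big(Z\cap\{A\circ u=0\}\big).$$
Each of the five sets has dimension less than $a$. The first two have total degree at most $\deg Y'+(\deg Z)^2\le D^2$. The next two have total degree at most $\deg X'+(\deg W)^2\le D^2$. The last has degree at most $D^2$.

*A covering.* The set $U=Y\setminus B$ is open in $Z$, and $X$ coincides with $W$ over $U$. Both $u|_Z$ and $u\pi|_W$ are local homeomorphisms to $\mathbb C^a$ at the points in or over $U$. So $\pi:W\cap\pi^{-1}(U)\to U$ is a local homeomorphism.

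Near any point of $U$ we have $A\circ u\ne0$, so the roots $t$ of $F_W$ are locally bounded. Then $x_j=t-v$ is locally bounded on $W$. As $W$ is closed, the map is proper, and so it is a finite covering, possibly with empty fibres.

*Real points.* Near a real point of $U$, the fibre of $X$ is thus given by finitely many continuous, pairwise distinct, complex-valued functions. Over real points the fibre is stable under conjugation. A function with a real value at the given point therefore stays real at nearby real points, since its conjugate is a point of the fibre close to the same value. A function with a non-real value stays non-real.

So the number of real points in the fibre is locally constant, and those points, taken in increasing order, vary continuously. This gives delineability over connected sets. ∎

## 4. Algorithm

For each level $j$, the projection phase builds a chain of varieties
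$$X_j^0\subseteq X_j^1\subseteq\dots\subseteq X_j^k\subseteq X_j^{k+1}:=\mathbb C^j.$$

> **Algorithm 1.** CAD on a variety.
>
> **Input:** a non-empty variety $V\subseteq\mathbb C^n$ of dimension at most $k\le n$, and integer polynomials $g_1,\dots,g_m$.
>
> **Output:** a CAD in which $V\cap\mathbb R^n$ is a union of cells, on each of which every $g_i$ has constant sign.
>
> 1. Set $X_n^k=V$. For $a=k,\dots,1$ set $X_n^{a-1}=\operatorname{Cut}_a(X_n^a,h)$, where $h_Z$ is the product of those $g_i$ that are not identically zero on $Z$.
> 2. For $j=n,\dots,1$ set $X_{j-1}^k=\overline{\pi(X_j^k)}$, and then for $a=k,\dots,1$ set
> $$X_{j-1}^{a-1}=\overline{\pi(X_j^{a-1})}\;\cup\;B_a(X_j^a,X_{j-1}^a)\;\cup\;\operatorname{Cut}_a(X_{j-1}^a,h),$$
> where now $h_Z=\prod_{a<b\le k}h(X_j^b,Z)$.
> 3. For $j=1,\dots,n$ and each $c\in\mathcal D_{j-1}$, find the least $s$ with $c\times\mathbb R\subseteq X_j^s$. Take as sections over $c$ the graphs that make up $X_j^{s-1}\cap(c\times\mathbb R)$.

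By induction the chains are nested, and for $a\le k$ we have
$$\dim X_j^a\le a,\qquad \pi(X_j^a)\subseteq X_{j-1}^a. \tag{1}$$
In particular the hypotheses of Lemma 5 hold in Step 2. Also $X_j^0$ is finite, so $s\ge1$ in Step 3. A cut retains all components of small dimension, and so
$$X_j^{a-1}=X_j^a\quad\text{whenever } j<a\le k. \tag{2}$$

Steps 1 and 2 need only irreducible decomposition, elimination, subresultants, and a search for general linear forms. Step 3 is carried out by real root isolation over a sample point of $c$.

**Definition 2.** The *rank* of a point of $\mathbb R^j$ is the least $a$ such that the point lies in $X_j^a$.

By (1), projection never increases rank. The single point of $\mathbb R^0$ has rank $0$.

**Theorem 6.** *Algorithm 1 meets its specification, and rank is constant on every cell. All sectors of a stack have the same rank $s$, and its sections have rank less than $s$. The base also has rank less than $s$, unless it has rank $k+1$, in which case the stack is a single sector of rank $k+1$.*

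*Proof.* We use induction on $j$. Let $c\in\mathcal D_{j-1}$ have rank $a$. We first show that every $X_j^b$ with $b\le k$ is delineable over $c$.

If $a=0$, then $c$ is a point and this is immediate. If $b<a$, then $X_j^b$ is empty over $c$ by (1). In the remaining cases $1\le a\le b\le k$, and $c$ is a connected subset of $X_{j-1}^a\setminus X_{j-1}^{a-1}$. For $b=a$ we apply Lemma 5. For $b>a$, Lemma 3 places $c$ in a component $Z$ with $h(X_j^b,Z)$ nowhere zero on $c$, and we apply Lemma 4.

So Step 3 defines a stack. Its functions are semi-algebraic, since they enumerate the fibres of a semi-algebraic set. Its sectors have rank $s$, and its sections lie in $X_j^{s-1}$. For $b<s-1$, each graph of $X_j^b$ over $c$ is connected and lies in the union of the sections, so it is one of them. Hence rank is constant on each section.

If $a\le k$, then $X_j^a$ has finite fibres over $c$, by Lemma 5 or because $a=0$. Therefore $s>a$. If $a=k+1$, then $X_j^k$ is empty over $c$, and the stack is a single sector. This completes the induction.

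Finally, $V\cap\mathbb R^n$ is the union of the cells of $\mathcal D_n$ of rank at most $k$. Those of rank $0$ are points. By Step 1 and Lemma 3, on each of the others every $g_i$ either vanishes identically or has no zero. Cells are connected, so the signs are constant. ∎

If the solutions of a QFF lie in $V$ and the $g_i$ are its polynomials, the output is truth-invariant, because the formula is false outside $V$.

## 5. Worked Example

Take $x\prec y\prec z$ and the formula $yz=0\land z-x>0$. Its EC is the non-primitive one discussed in [15, Section 9.1], which the algorithm of that paper cannot use. Here $V=\{yz=0\}$ and $k=2$. Steps 1 and 2 give the following varieties.

| $j$ | $X_j^2$ | $X_j^1$ | $X_j^0$ |
|---|---|---|---|
| 3 | $\{yz=0\}$ | $\{y=z=0\}\cup\{y=z-x=0\}\cup\{x=z=0\}$ | origin |
| 2 | $\mathbb C^2$ | $\{xy=0\}$ | origin |
| 1 | $\mathbb C$ | $\mathbb C$ | origin |

The line is split into 3 cells and the plane into 9. Over the six cells with $y\neq0$ we have $s=3$, and the only section is $z=0$.

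Over the other three cells the EC is nullified and $s=2$, so the sections come from $X_3^1$. They are $z=0$ and $z=x$ over the two half-lines, and $z=0$ over the origin. The CAD has $6\cdot3+2\cdot5+3=31$ cells. The polynomial $z-x$ causes splitting only where the EC is nullified.

## 6. Complexity Analysis

Suppose that $\deg V\le\delta$ and $\deg g_i\le d$. For $0\le a\le k$ put $\gamma_a=6(n-a+1)$, and define
$$\Delta_k=\delta,\qquad \Delta_{a-1}=\gamma_a\Theta_a,\qquad\text{where}\quad \Theta_a=\begin{cases}\delta(\delta+md)& a=k,\\ \Delta_a^2& a<k.\end{cases}$$

### 6.1 Degrees in projection

**Lemma 7.** *For all $j$ and all $a\le k$ we have $\deg X_j^a\le\Delta_a$.*

*Proof.* For $a=k$ this is part 2 of Theorem 1. Let $a\ge1$, and assume the claim for all indices from $a$ to $k$. We prove it for $a-1$.

Note that $\Delta_a^2\le\Theta_a$, and that $\Delta_a\ge md$ if $a<k$. Lemma 3 applied to Step 1 gives
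$$\deg X_n^{a-1}\le\Delta_a(\Delta_a+md)\le2\Theta_a.$$

Since $\Delta_{b-1}\ge6\Delta_b^2$ for every $b$, the polynomials $h_Z$ of Step 2 have degree at most
$$8\sum_{b>a}\Delta_b^2\;\le\;\frac86\sum_{b\ge a}\Delta_b\;\le\;\frac86\cdot\frac65\,\Delta_a\;\le\;2\Delta_a.$$
The cut in Step 2 therefore has degree at most $3\Delta_a^2$. So has $B_a$, by Lemma 5. Hence
$$\deg X_{j-1}^{a-1}\le\deg X_j^{a-1}+6\Theta_a.$$
For $j\ge a$ this gives $\deg X_j^{a-1}\le6(n-j+1)\Theta_a\le\Delta_{a-1}$. For $j<a$ the claim follows from (2). ∎

**Remark 1.** This is where the discriminants are brought under control. Lemma 4 is applied only to varieties higher in the chain, whose degree bounds are at most $\sqrt{\Delta_a}$. Within a fixed dimension, successive projections add to the degree rather than multiplying it.

### 6.2 Cells in lifting

Multiplying the stack sizes at all $n$ levels would lose too much. We instead count each run of consecutive sections with a single use of Bézout's inequality.

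**Lemma 8.** *The output of Algorithm 1 has at most $\prod_{a=0}^k\gamma_a\Delta_a$ cells.*

*Proof.* Let $N_a$ be the total number of cells of rank at most $a$ in $\mathcal D_0,\dots,\mathcal D_n$.

*Sectors.* For $1\le a\le k+1$, there are at most $2N_{a-1}$ sectors of rank $a$ whose base has rank less than $a$. To see this, charge the lowest sector of a stack to the base, and every other sector to the section just below it. By Theorem 6 the charged cells have rank less than $a$. Each is charged at most twice.

*Anchors.* Fix $a\le k$. Call a cell an *anchor* if it is $\mathbb R^0$, or has rank less than $a$, or is a sector of rank $a$. For $a=0$ there is one anchor. For $a\ge1$ there are at most $3N_{a-1}$, by Theorem 6 and the previous paragraph. Choose one point in each anchor.

Let $c\in\mathcal D_q$ have rank $a$, and let $c_i\in\mathcal D_i$ be its projections. Let $p\le q$ be greatest such that $c_p$ is an anchor, and let $\alpha$ be the point chosen in $c_p$. The cells $c_{p+1},\dots,c_q$ have rank at most $a$ and are not anchors, so they are sections of rank exactly $a$. Thus $c$ has a unique point $\beta$ over $\alpha$.

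We claim that $\beta$ is an isolated point of the complex set
$$\Phi=X_q^a\cap(\{\alpha\}\times\mathbb C^{q-p}).$$
For $p<i\le q$, the sectors in the stack of $c_i$ have rank greater than $a$. So $X_i^a$ does not contain the complex line over $(\beta_1,\dots,\beta_{i-1})$, and meets it in a finite set.

Let $\Gamma$ be an irreducible component of $\Phi$ over $\mathbb C$ containing $\beta$. Its projection to $\mathbb C^i$ is connected and lies in $X_i^a$, by (1). By induction on $i$, that projection is the single point $(\beta_1,\dots,\beta_i)$. Taking $i=q$ proves the claim.

By Theorem 1 and Lemma 7, $\Phi$ has at most $\Delta_a$ isolated points. Different cells give different points $\beta$. So each anchor accounts for at most $\Delta_a$ cells of rank $a$ at each level $q$. By (2), only the $n-a+1$ levels $q\ge a$ contain such cells. Therefore
$$N_0\le(n+1)\Delta_0,\qquad N_a\le N_{a-1}+3(n-a+1)\Delta_aN_{a-1}\le\gamma_a\Delta_aN_{a-1}.$$

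*Cells outside $V$.* A cell of $\mathcal D_n$ of rank $k+1$ is the full cylinder over its first projection of rank $k+1$. That projection is a sector whose base has rank at most $k$. There are at most $2N_k$ such sectors. Hence $|\mathcal D_n|\le3N_k$, and the lemma follows since $3(n+1)\le\gamma_0$. ∎

### 6.3 The bound

Solving the recurrence for $\Delta_a$ gives
$$\prod_{a=0}^k\gamma_a\Delta_a=\delta\,(\delta^2+md\delta)^{2^k-1}\prod_{a=0}^k\gamma_a^{2^a}.$$
We have $\gamma_a=6(\ell+1+k-a)$, and
$$\sum_{a=0}^k2^a(k-a)=2^{k+1}-k-2<\sum_{a=0}^k2^a.$$
So the mean of the $\gamma_a$ with weights $2^a$ is at most $6(\ell+2)$. The weighted inequality of arithmetic and geometric means now gives our main result.

**Theorem 9.** *Let $V\subseteq\mathbb C^n$ be a variety of dimension at most $k=n-\ell$ and degree at most $\delta$, where $0\le k\le n$ and $\delta\ge1$. Let $g_1,\dots,g_m$ be integer polynomials of degree at most $d$. For every variable ordering there is a CAD with at most*
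$$(6\ell+12)^{2^{k+1}-1}\,\delta\,(\delta^2+md\delta)^{2^k-1}$$
*cells in which $V\cap\mathbb R^n$ is a union of cells, on each of which every $g_i$ has constant sign.*

(If $V$ is empty, one cell suffices.) To state the consequence for ECs, put
$$M=d^\ell\big(d^{2\ell}+md^{\ell+1}\big)^{2^k-1}.$$

**Corollary 10.** *Let $1\le\ell\le n$. Let $\phi$ be a QFF with at most $m$ polynomials of degree at most $d$. Suppose $\phi$ has ECs of degree at most $d$ whose common complex zeros have dimension at most $k=n-\ell$. Then, for every ordering, $\phi$ has a truth-invariant CAD with at most $(6\ell+12)^{2^{k+1}}M$ cells.*

*Proof.* Choose $\ell$ rational linear combinations of the ECs in turn, each vanishing identically on no component of the zero set of its predecessors. This is possible because those components have dimension greater than $k$, so some EC is non-zero on each. The $\ell$ combinations define a variety of dimension at most $k$ and degree at most $d^\ell$ that contains the solutions of $\phi$. Apply Theorem 9. ∎

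### 6.4 Comparison with previous EC theory

For fixed $n$ and $k\ge1$, the exponent of $d$ compares as follows. The paper [15] measures degree in each variable separately, which changes $d$ by a factor of at most $n$ and leaves the exponents unaffected.

| Source | Exponent of $d$ | Further assumptions |
|---|---|---|
| [15, Theorem 7] | $2^n-1$ | primitive ECs in the top variables; well-oriented |
| [15, Section 8.2] (estimate) | $\ell(2^{k+1}-1)+\binom{\ell-1}{2}(2^k-1)$ | the same, with a Gröbner basis |
| Corollary 10 | $\ell(2^{k+1}-1)$ | none |

**Remark 2.** Two expressions printed in [15] need adjusting before a comparison is made. The second row above is the sum of the exponents in the product displayed in its Section 8.2. The closed form printed there is smaller by $\ell+1$.

Also, its Theorem 7 has $m^{2^k-2}$ where we have $m^{2^k-1}$. That count lifts to $\mathbb R^{n-\ell}$ using an EC in $x_{n-\ell}$, which would be an $(\ell+1)$th constraint. The second family in Section 8.2 below has one monic EC in each of the top $\ell$ variables, and shows that $2^k-1$ is necessary.

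## 7. Implicit Constraints and Real Dimension

A solution set can have small dimension for reasons that no displayed equation reveals, as in $f^2+g^2\le0$. We show that it still lies in a variety of small degree. The perturbation below is of the kind used in the critical point method. Related degree bounds are due to Roy and Vorobjov [22] and to Barone and Basu [1].

**Lemma 11.** *Let $S\subseteq\mathbb R^n$ be defined by a QFF in polynomials $p_1,\dots,p_m$ of degree at most $d$. Suppose $\dim S\le k=n-\ell$ with $\ell\ge1$. Then $S$ lies in a variety of dimension at most $k$ and degree at most $(3md)^\ell$.*

*Proof.* The Zariski closure of $S$ has dimension at most $k$ [2, Section 2.8]. So we may choose rational linear coordinates $(u,y)\in\mathbb R^k\times\mathbb R^\ell$ in which $S$ has finitely many points over each $u$. They serve only to construct the variety, whose dimension and degree do not depend on the coordinates. With a new variable $\eta$, put
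$$P=\prod_{i=1}^m(p_i^2+\eta)+\eta^m\sum_{i=1}^\ell y_i^{2md+1}.$$
Let $T\subseteq\mathbb C^{n+1}$ be the union of the components of $\{\partial P/\partial y_1=\dots=\partial P/\partial y_\ell=0\}$ that are not contained in $\{\eta=0\}$. Each equation has degree at most $3md$, so $\deg T\le(3md)^\ell$.

For fixed $u$ and fixed $\eta\ne0$, the $i$th equation is a non-zero multiple of $y_i^{2md}$ plus terms of lower degree in $y$. The system then has finitely many solutions, so $\dim T\le k+1$. Hence $V=T\cap\{\eta=0\}$ has dimension at most $k$ and degree at most $(3md)^\ell$.

Let $(u_0,y_0)\in S$, and let $I$ index the $p_i$ that vanish there. Take any sufficiently small closed ball about $y_0$ in the fibre $u=u_0$. It contains no other point of $S$, and no zero of any $p_i$ with $i\notin I$. A common zero in the ball of the $p_i$ with $i\in I$ has the same signs as $(u_0,y_0)$, and so lies in $S$. Thus $I$ is non-empty, and these $p_i$ have no common zero on the boundary sphere.

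By compactness there is $\varepsilon>0$ such that, as $\eta\to0^+$,
$$P\ge\varepsilon\eta^{|I|-1}-O(\eta^m)\ \text{ on the sphere},\qquad P=O(\eta^{|I|})\ \text{ at the centre}.$$
Since $m\ge|I|$, for all small $\eta>0$ the minimum of $P$ over the ball is attained in its interior. This gives a point of $T$. Letting the radius and $\eta$ tend to $0$ shows that $(u_0,y_0)\in V$. ∎

With $\delta=(3md)^\ell$ we have $\delta^2+md\delta\le2\delta^2$, and Theorem 9 gives the following.

**Corollary 12.** *Let $\phi$ be a QFF with at most $m$ polynomials of degree at most $d$, whose real solution set has dimension at most $k=n-\ell$, with $\ell\ge1$. For every ordering, $\phi$ has a truth-invariant CAD with at most $\big((12\ell+24)(3md)^\ell\big)^{2^{k+1}-1}$ cells.*

**Remark 3.** Suppose that in Corollary 10 we know only that the *real* common zeros of the ECs have dimension at most $k$. Applying Lemma 11 to the sum of their squares gives $\delta=(6d)^\ell$. The exponents of $m$ and $d$ are unchanged.

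## 8. Lower Bounds

The bounds in this section hold for every CAD in the given ordering, however it is computed.

### 8.1 Grids of hyperplanes

Call a subset of $\mathbb R^r$ a *wall* of a CAD if it meets no open cell of $\mathcal D_r$.

**Lemma 13.** *For all $r,q\ge1$ there are non-zero integer linear forms $\lambda_1,\dots,\lambda_r$ on $\mathbb R^r$ with the following property. If all the hyperplanes $\{\lambda_s=t\}$, for $1\le s\le r$ and integers $0\le t<q$, are walls of a CAD, then $\mathcal D_r$ has at least $q^{2^r-1}$ open cells.*

*Proof.* For $r=1$ take $\lambda_1=x_1$. For $r>1$, let $\mu_1,\dots,\mu_{r-1}$ be the forms for the pair $(r-1,q^2)$, and put
$$\lambda_s=\mu_s-qx_r\quad(s<r),\qquad\lambda_r=x_r.$$
Each of the hyperplanes is the graph of an affine function on $\mathbb R^{r-1}$.

Let $c$ be an open cell of $\mathcal D_{r-1}$. The sectors over $c$ are open, so the part of each hyperplane over $c$ lies in the union of the sections. Being connected, it is a single section. Distinct hyperplanes cannot agree over an open set, so they give distinct sections, and these are disjoint.

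Hence, for $s<r$ and $0\le t,t'<q$, the cell $c$ misses the projection of $\{\lambda_s=t\}\cap\{x_r=t'\}$. That projection is $\{\mu_s=t+qt'\}$, and $t+qt'$ takes every integer value from $0$ to $q^2-1$.

By induction $\mathcal D_{r-1}$ has at least $(q^2)^{2^{r-1}-1}$ open cells. Over each there are at least $q$ sections, and so more than $q$ open sectors. The product of these counts is $q^{2^r-1}$. ∎

### 8.2 Two families of formulae

Both families use the last variables as digits, so that few linear factors encode many hyperplanes. For a variable $y$, let $\omega(y)=y(y-1)\cdots(y-d+1)$. Assume $\ell\ge1$ and $d>k$.

**The first family.** Name the variables $x_1,\dots,x_{k+1},y_1,\dots,y_{\ell-1}$, in increasing order. Put $e=\lfloor d/(k+1)\rfloor$, $q=ed^{\ell-1}$ and $Y=\sum_i d^{i-1}y_i$. Take the forms of Lemma 13 for $(k+1,q)$, and consider the $\ell$ equations
$$\omega(y_1)=\dots=\omega(y_{\ell-1})=0,\qquad\prod_{s=1}^{k+1}\prod_{t=0}^{e-1}(\lambda_s-t-eY)=0. \tag{3}$$
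They have degree at most $d$, and define a union of $k$-dimensional affine subspaces.

As $t$ and the digits $y_i$ vary, $t+eY$ runs through $0,\dots,q-1$. So the solution set projects onto the union of the hyperplanes of Lemma 13 in $\mathbb R^{k+1}$. In a truth-invariant CAD this projection is a union of cells. It has empty interior, so it is a wall. The number of cells is therefore at least
$$q^{2^{k+1}-1}\ \ge\ \Big(\frac{d^\ell}{2k+2}\Big)^{2^{k+1}-1}. \tag{4}$$

**The second family.** Let $k\ge1$ and $m>\ell$. Name the variables $x_1,\dots,x_k,y_1,\dots,y_\ell$. Put $e=\lfloor(m-\ell)d/k\rfloor$, $q=ed^\ell$ and $Y=\sum_i d^{i-1}y_i$. Take the forms of Lemma 13 for $(k,q)$.

Group the $ke$ linear polynomials $\lambda_s-t-eY$, for $1\le s\le k$ and $0\le t<e$, into at most $m-\ell$ products $g_i$ of degree at most $d$. Consider
$$\omega(y_1)=\dots=\omega(y_\ell)=0\ \land\ \bigwedge_i g_i\neq0.$$
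This formula has $d^\ell$ solutions over each point of $\mathbb R^k$ off the hyperplanes of Lemma 13, and fewer over each point on them.

Because these fibres are finite, each true cell of a truth-invariant CAD is a graph over a cell of $\mathcal D_k$. The number of solutions is thus constant over each cell of $\mathcal D_k$. An open cell contains points off the hyperplanes, so it misses them altogether and has $d^\ell$ true cells above it. Using Lemma 13 and $m-\ell\ge m/(\ell+1)$, the number of cells is at least
$$d^\ell q^{2^k-1}\ \ge\ d^\ell\Big(\frac{md^{\ell+1}}{2k(\ell+1)}\Big)^{2^k-1}. \tag{5}$$

### 8.3 Optimality

**Theorem 14.** *Let $1\le\ell\le n$, $k=n-\ell$, $m>\ell$ and $d>k$.*

1. *Some formula satisfying the hypotheses of Corollary 10 needs at least $(4n)^{-2^{k+1}}M$ cells in every truth-invariant CAD for the given ordering.*
2. *Some formula satisfying the hypotheses of Corollary 12 needs at least $\big((md/2\ell)^\ell/(2k+2)\big)^{2^{k+1}-1}$ cells in every such CAD.*

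*For fixed $n$ and in this range of parameters, the worst-case size of a smallest truth-invariant CAD is therefore $\Theta(M)$ in the first setting and $\Theta\big((md)^{\ell(2^{k+1}-1)}\big)$ in the second.*

*Proof.* For part 1, suppose first that $k=0$ or $d^{2\ell}\ge md^{\ell+1}$. Then $M\le2^{2^k-1}d^{\ell(2^{k+1}-1)}$, and (4) gives the claim because $k+1\le n$. Otherwise $M\le d^\ell(2md^{\ell+1})^{2^k-1}$, and (5) gives the claim because $k(\ell+1)\le n^2$.

For part 2, use the first family with $d$ replaced by $d'=\lfloor m/\ell\rfloor d\ge md/(2\ell)$. Each equation in (3) is a product of at most $d'$ linear factors. It is therefore a disjunction of at most $\lfloor m/\ell\rfloor$ equations of degree at most $d$. The resulting formula has at most $m$ polynomials and a solution set of dimension $k$. Now apply (4). ∎

## 9. Caveats and the Role of Primitivity

We have bounded the size of the output and the degrees of the projection varieties. We have not analysed the bit complexity of Algorithm 1 or implemented it.

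The upper and lower bounds in the setting of Corollary 10 differ by a factor $n^{O(2^k)}$, and we have not determined the best such factor. The forms in Lemma 13 have coefficients of up to $O(2^r\log q)$ bits. The upper bounds do not depend on coefficient size.

Section 9.2 of [15] rewrites the classical examples of [4, 11] using non-primitive ECs, and observes that they lie beyond the existing EC theory. Theorem 9 applies to them. After $r$ nestings the construction described there has $n=3r+2$ variables. Its ECs say that, for $i=1,\dots,r$,
$$(x_i,y_i)=(z_i,y_{i-1})\quad\text{or}\quad(x_i,y_i)=(x_{i-1},z_i).$$
They define a union of $2^r$ linear spaces of dimension $r+2$.

If the innermost formula is fixed, then $m=O(r)$ and $d=O(1)$, so Theorem 9 gives $2^{O(r2^r)}$ cells. The double exponent is $n/3+O(\log n)$. Thus the non-primitive ECs do yield their full saving. These examples remain doubly exponential because their ECs leave about $n/3$ dimensions free.

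## 10. Summary

If the solutions of a formula lie in a variety of dimension $k$, then it has a truth-invariant CAD whose size is doubly exponential only in $k$. This needs no assumption of primitivity or well-orientedness, and holds in every variable ordering.

For ECs of degree $d$ cutting out codimension $\ell$, the optimal exponents are $2^k-1$ for the number of polynomials and $\ell(2^{k+1}-1)$ for their degree. For an arbitrary solution set of real dimension $k<n$, the optimal exponent of $md$ is $(n-k)(2^{k+1}-1)$.

A running time analysis, and an efficient implementation of the two projection lemmas, are natural next steps.
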